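# Antistable Linear Plants with Transcendental Poles Attain the Bode–Shannon Bound through Periodic Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a noise-free antistable linear plant is measured through a periodic sensor and a memoryless channel, its total information rate has two ceilings. One is the Bode sum $\Lambda$ of the log-moduli of the poles. The other is the information $J$ that one measurement carries about a uniformly distributed phase. We prove that the rate equals $\min\{\Lambda,J\}$ whenever all poles are transcendental numbers. This holds for observable single-output plants, all channels with finite $J$, and all initial densities dominated by a multiple of a Gaussian density. In Gaussian noise, a first-order plant with one explicit time-invariant sensor has rate $\min\{\Lambda,\frac12\log(1+\mathrm{snr})\}$ at every signal-to-noise ratio if and only if its pole is transcendental. For transcendental poles and rotation-symmetric channels, the state can be reconstructed exactly as soon as $J>\Lambda$. The proof combines an I-MMSE relationship across scales with root separation for integer polynomials.

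## I. Introduction

The total information rate $\bar I(Y;X_0)$ measures how fast measurements reveal the initial state of a plant. Wan, Li, Hovakimyan and Voulgaris [1] studied it as a filtering limit, using the relationships between mutual information and minimum mean-square error (MMSE) [2], [3]. For a linear plant with a linear sensor, they identified it with the Bode sum $\Lambda$. For a sensor of limited power, they bounded it by the channel capacity. These statements concern different regimes, since the output of a linear sensor on an unstable plant grows exponentially. We ask whether a fixed plant with a fixed sensor of limited power can attain the smaller of the two values, which we call the Bode–Shannon bound.

With feedback, linear systems attain the capacity of the Gaussian channel [4]. Information conditions for controlling linear plants through nonlinear sensors are given in [5]. Without feedback, the plant itself must act as an error-correcting code, and chaotic maps have been proposed for this purpose [6], [7]. Hen and Merhav [8] bounded their threshold signal-to-noise ratio from below. Merhav [9] approached capacity by assigning initial states to messages at random. For uniformly hyperbolic systems, Gaussian noise cannot be removed exactly at any level [10], [11]. A tree code built from a geometric progression was proposed in [12], subject to a conjecture on exponential sums. Polar and Reed–Muller codes reach capacity deterministically [13], [14], but they are families of block codes of growing length.

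Our approach is motivated by the dimension theory of Bernoulli convolutions, the laws of $\sum_t\pm\lambda^t$. Building on Hochman [15] and Breuillard and Varjú [16], Varjú [17] proved that they have full dimension for every transcendental $\lambda\in(1/2,1)$. Rapaport and Ren [18] treated diagonal systems, and a formula for all self-similar measures on the line is announced in [20]. We borrow three ideas: entropy hidden at distant scales must produce entropy growth [15]; polynomial root separation restricts those scales [16]; and variance can stand in for entropy [19]. Those works concern sums of independent digits. Here the object is a posterior distribution, and none of their theorems is used. The contributions are as follows.

(C1) For an observable antistable single-output plant with transcendental poles and a periodic sensor, we prove $\bar I(Y;X_0)=\min\{\Lambda,J\}$, under the conditions (A2) and (A3) below on the prior and the channel (Theorem 4.1). Complex and repeated poles are allowed.

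(C2) For these plants in Gaussian noise, the time-averaged smoothing MMSE equals the single-measurement MMSE when $J<\Lambda$ and vanishes when $J>\Lambda$ (Corollary 4.2). An explicit sensor makes $J$ the Shannon capacity. With this sensor, plants whose poles are all algebraic stay strictly below capacity (Theorem 4.3).

(C3) We prove exact reconstruction for $J>\Lambda$ in two cases: rotation-symmetric channels with any transcendental poles, and the explicit sensor with a single pole $\beta>1$ outside a set of Hausdorff dimension zero (Theorem 4.4).

Section II formulates the problem and derives the I-MMSE relationship that we need. Section III solves an auxiliary problem with known random phase offsets. Section IV removes the offsets and proves the main results, and Section V concludes.

*Notations:* $\mathbb T=\mathbb R/\mathbb Z$, and logarithms are natural. $Y_s^t=(Y_s,\dots,Y_t)$, and $D(\cdot\|\cdot)$ is relative entropy. $N$ is a standard Gaussian vector, and $\Phi$ is the standard Gaussian distribution function. The letters $\xi,\eta,\zeta$ denote row vectors. Positive constants $c,K$ may change between occurrences. They may depend on the plant, prior and channel, but not on the horizon $n$ or the scale $\sigma$.

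## II. Preliminaries and Problem Formulation

### A. Linear Plants with Periodic Sensors

Let $A\in\mathbb R^{m\times m}$ and $C\in\mathbb R^{1\times m}$, and consider

$$X_{t+1}=AX_t,\qquad \Theta_t=CX_t \bmod 1,\qquad Y_t\sim W_{\Theta_t}.\tag{1}$$

The Markov kernel $W$, from $\mathbb T$ to a standard Borel space, comprises the sensor and the measurement noise. The outputs are independent given $X_0$. Put

$$q=\int_{\mathbb T}W_\theta\,d\theta,\qquad J=\int_{\mathbb T}D(W_\theta\|q)\,d\theta,\qquad \Lambda=\log|\det A|.$$

Write $I_n=I(X_0;Y_0^{n-1})$ and $\bar I(Y;X_0)=\limsup_n I_n/n$. We use the following assumptions.

(A1) All eigenvalues of $A$ have modulus greater than one, and $(A,C)$ is observable.

(A2) $X_0$ has a density bounded by a constant times a Gaussian density.

(A3) $J<\infty$.

(A4) All eigenvalues of $A$ are transcendental.

The matrix $\Sigma=\sum_{t\ge0}A^{-t}(A^{-t})^\top$ satisfies $A\Sigma A^\top\succ\Sigma$. After a change of coordinates, we may therefore assume $AA^\top\succ I$, or equivalently $\|A^{-1}\|<1$.

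By (A2), the densities of $\Theta_t$ are uniformly bounded. Since $|CA^t|\to\infty$, their nonzero Fourier coefficients tend to zero by the Riemann–Lebesgue lemma. Hence, for every $u\in L^1(\mathbb T)$,

$$\mathbb E|u(\Theta_t)|\le K\|u\|_1,\qquad \mathbb E\,u(\Theta_t)\to\int_{\mathbb T}u.\tag{2}$$

**Proposition 2.1.** *Under (A1)–(A3), $\bar I(Y;X_0)\le\min\{\Lambda,J\}$.*

**Proof.** By (2),

$$I_n+D(P_{Y_0^{n-1}}\|q^{\otimes n})=\sum_{t<n}\mathbb E\,D(W_{\Theta_t}\|q)=nJ+o(n),\tag{3}$$

which gives the bound $J$.

Next, divide $\mathbb T$ into $2^k$ equal arcs. Let $\hat\Theta_t$ be the arc containing $\Theta_t$, and let $W^{(k)}_\theta$ be the average of $W$ over the arc containing $\theta$. Then

$$I_n\le H(\hat\Theta_0^{n-1})+\sum_{t<n}\mathbb E\,D(W_{\Theta_t}\|W^{(k)}_{\Theta_t}).$$

By (2), the summands tend to $J-I(\hat\Theta;Y)$, evaluated for a uniform phase. This quantity tends to zero as $k\to\infty$.

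On each unit cube of values of $X_n$, the sequence $\hat\Theta_0^{n-1}$ is determined by an arrangement of $O_k(n)$ hyperplanes, which has $O_k(n^m)$ cells. Thus $H(\hat\Theta_0^{n-1})\le H(\lfloor X_n\rfloor)+O_k(\log n)$. Let $U$ be independent and uniform on the unit cube. In terms of differential entropy,

$$H(\lfloor X_n\rfloor)=n\Lambda+h\big(A^{-n}(\lfloor X_n\rfloor+U)\big)\le n\Lambda+K,$$

because the last vector has bounded second moment. ∎

### B. An I-MMSE Relationship across Scales

We interpolate the powers of $A$. For $\sigma=j+u$ with $j\in\mathbb Z$ and $0\le u<1$, define

$$G=\tfrac12\log(AA^\top),\qquad S_\sigma=A^je^{uG},\qquad \Sigma_\sigma=S_\sigma S_\sigma^\top.$$

Then $G\succ0$, $\operatorname{tr}G=\Lambda$ and $S_{\sigma+1}=AS_\sigma$. The path $\Sigma_\sigma$ is continuous, and its derivative between integers is $2S_\sigma GS_\sigma^\top$. If $a$ and $b$ are the least and greatest eigenvalues of $G$, it follows that

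$$e^{a(\sigma-s)}|\xi S_s|\le|\xi S_\sigma|\le e^{b(\sigma-s)}|\xi S_s|,\qquad s\le\sigma.\tag{4}$$

**Definition 2.2 (Covariant Channel).** A channel $(P_x)_{x\in\mathbb R^m}$ is *covariant* if there is a measurable action $(\tau_w)_{w\in\mathbb R^m}$ on its outputs such that $\tau_w$ maps $P_x$ to $P_{x+w}$. For the input $S_\sigma N$ and the resulting output $Y$, define

$$F(\sigma)=I(N;Y),\qquad \hat N=\mathbb E[N|Y],\qquad v(\sigma)=\mathbb E[\hat N^\top G\hat N].$$

Thus $v(\sigma)\in[0,\Lambda]$ is the weighted variance explained by the output at scale $\sigma$. It cannot decrease when observations are added, or increase when the output is degraded.

**Theorem 2.3.** *For a covariant channel with finite $F$ and for $\sigma_1<\sigma_2$,*

$$F(\sigma_2)-F(\sigma_1)=\int_{\sigma_1}^{\sigma_2}v(\sigma)\,d\sigma.\tag{5}$$

**Proof.** Take $X\sim\mathcal N(0,\Sigma_{\sigma_2})$. With an independent Brownian motion $B$, introduce the observation

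$$dO_r=(2G)^{1/2}S_{\sigma_2-r}^{-1}X\,dr+dB_r,\qquad 0\le r\le\sigma_2-\sigma_1.$$

Given $O_0^r$, the input is Gaussian with covariance $\Sigma_{\sigma_2-r}$. Its conditional mean can be removed from $Y$ by the action $\tau$. Hence $I(X;Y|O)=F(\sigma_1)$. For the same reason, the MMSE of the drift given $(Y,O_0^r)$ is $2(\Lambda-v(\sigma_2-r))$.

Duncan's theorem [3] states that the mutual information in such a channel is half the integrated causal MMSE of the drift. Applying it without and with conditioning on $Y$ gives

$$I(X;O)=(\sigma_2-\sigma_1)\Lambda,\qquad I(X;O|Y)=\int_{\sigma_1}^{\sigma_2}(\Lambda-v).$$

Now use $I(X;Y)+I(X;O|Y)=I(X;O)+I(X;Y|O)$. ∎

## III. Filtering Limits with Dithered Sensors

Throughout this section, (A1) and (A4) hold and $W$ is *regular*. This means that its output alphabet is finite and that each $W_\theta(y)$ is a strictly positive trigonometric polynomial of degree at most $d$, for some $d\ge1$. In particular,

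$$\left|\log\frac{W_\theta(y)}{W_{\theta'}(y)}\right|\le K|\theta-\theta'|,\qquad D(W_\theta\|W_{\theta'})\le K|\theta-\theta'|^2.\tag{6}$$

### A. The Dithered System

Let $\Omega_t$, $t\in\mathbb Z$, be independent and uniform on $\mathbb T$. For an input $x$, observe

$$\tilde Y_t=(Y_t,\Omega_t),\qquad Y_t\sim W_{CA^tx+\Omega_t}.$$

For any $T\subset\mathbb Z$, the channel with output $\tilde Y_T=(\tilde Y_t)_{t\in T}$ is covariant under the action $\Omega_t\mapsto\Omega_t-CA^tw$. Denote its functions by $F_T$ and $v_T$. Shifting time shifts the scale:

$$F_{T+1}(\sigma)=F_T(\sigma+1),\qquad v_{T+1}(\sigma)=v_T(\sigma+1).\tag{7}$$

We abbreviate $F_n=F_{[0,n)}$, $v_n=v_{[0,n)}$ and $g=v_{(-\infty,0)}$.

**Proposition 3.1.** *The limit $R=\lim_nF_n(0)/n$ exists, and*

$$R=\int_0^1v_{\mathbb Z}(\sigma)\,d\sigma\le\min\{\Lambda,J\}.\tag{8}$$

*The measure $\Delta(d\sigma)=(g(\sigma+1)-g(\sigma))\,d\sigma$ is nonnegative and finite. Moreover,*

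$$nJ-F_n(0)=\int_0^\infty v_n(\sigma)\,d\sigma.\tag{9}$$

**Proof.** By (6), $F_{(-\infty,0)}(\sigma)\le K\sum_{t<0}|CA^tS_\sigma|^2<\infty$. Conditional independence, (7) and (5) then give

$$F_n(0)=F_{(-\infty,n)}(0)+O(1)=\int_0^ng+O(1).$$

By martingale convergence, $g(\sigma+n)=v_{(-\infty,n)}(\sigma)$ increases to $v_{\mathbb Z}(\sigma)$. Also $F_n\le nJ$, since each dithered phase is uniform. This proves (8) and $\Delta\ge0$. Telescoping gives $\Delta(\mathbb R)\le\Lambda$.

By (A4), $P(A)$ is invertible for every nonzero integer polynomial $P$, so $CP(A)\ne0$. Taking Fourier coefficients shows that $(CA^tS_\sigma N)_{t<n}$ becomes uniform on $\mathbb T^n$ as $\sigma\to\infty$. The law of $Y_0^{n-1}$ given the offsets therefore tends to $q^{\otimes n}$, and $F_n(\sigma)\to nJ$. Now (9) follows from (5). ∎

Identity (9) locates the information that a block of measurements fails to deliver: it is information about coarser scales. The measure $\Delta$ records the improvement of the estimate as measurements arrive, and its total mass is finite. We next compare the two.

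### B. Information at Coarse Scales

For a nondegenerate Gaussian input $X$, let

$$\mathcal K=\{\xi:\ \xi X\text{ is almost surely a function of }\tilde Y_{\mathbb Z}\}.$$

This linear space does not depend on the Gaussian chosen, because the resulting joint laws have the same null sets.

**Lemma 3.2.** *If $\mathcal K=\{0\}$, then for all $n\ge2$ and all $\sigma$,*

$$v_n(\sigma)\le\frac1n+K\,\Delta\big([\sigma-K\log n,\ \sigma+n]\big)^{2/3}.\tag{10}$$

**Proof.** Write $v=v_n(\sigma)$ and assume $v\ge1/n$.

*Step 1: Uncertainty remains at every scale.* At scale $0$, the error covariance of $N$ given $\tilde Y_{\mathbb Z}$ is positive definite. For $0\le s<1$, the density of $S_sN$ is at least $e^{-\Lambda}$ times that of $N$, and $\|S_s\|\le\|A\|$. Hence the error covariance of $N$ at scale $s$ is at least $\delta I$, for a fixed $\delta\in(0,1]$. Shifting time extends this to all $s\in\mathbb R$. The bound persists if only $\tilde Y_-:=\tilde Y_{(-\infty,0)}$ is observed.

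*Step 2: Blurring the block.* Apply $\tau_w$ to $\tilde Y_{[0,n)}$, with an independent and undisclosed $w\sim\mathcal N(0,\Sigma_\sigma)$, and call the result $Y'$. This degraded channel is again covariant.

Let $p(z,\cdot)$ be the density of $Y'$ for the input $S_\sigma z$, relative to counting measure times Lebesgue measure. Put $\psi(z)=\sqrt{p(z,\cdot)}$. This is a smooth $L^2$-valued function, since $W$ is regular. By covariance, $\langle\psi(z),\psi(z')\rangle$ depends only on $z-z'$. Bochner's theorem gives a probability measure $\rho$ with

$$\langle\psi(z),\psi(z')\rangle=\int\cos(\eta(z-z'))\,\rho(d\eta),\qquad \int\eta_i^{2k}\,d\rho=\|\partial_i^k\psi(0)\|^2.$$

Differentiating the Gaussian kernel shows that

$$\frac{\partial_i^jp}{p}(0,\cdot)=\mathbb E\big[\mathrm{He}_j(N_i)\,\big|\,\tilde Y_{[0,n)}=\cdot\,\big],$$

where $\mathrm{He}_j$ is the Hermite polynomial and the input on the right is $S_\sigma N$. The ratio $\partial_i^k\psi/\psi$ is a universal polynomial in these quantities. The case $j=1$ and Jensen's inequality therefore yield

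$$\int|\eta|^2d\rho=\tfrac14\mathbb E|\hat N|^2\ge\frac v{4b},\qquad \int|\eta|^{2k}d\rho\le K_k,$$

with $K_k$ independent of $n$ and $\sigma$. Fix an integer $k\ge1+4b/a$. For $M=Kv^{-1/(2k-2)}\ge1$, with $K$ large, we obtain

$$\int_{|\eta|\le M}|\eta|^2d\rho\ge\frac v{8b}.\tag{11}$$

*Step 3: The blurred block adds information.* Let $\Gamma(s)=I(N;Y'|\tilde Y_-)$ for the input $S_sN$. Choose $r>0$ with $Me^{-ar}=\sqrt\delta/2$, and take $s=\sigma-r$. Let $N'$ be a conditionally independent copy of $N$ given $\tilde Y_-$, and put $Q=S_\sigma^{-1}S_{\sigma-r}$.

For $|\eta|\le M$, the vector $\zeta=\eta Q$ satisfies $e^{-br}|\eta|\le|\zeta|\le\sqrt\delta/2$, by (4). We have $1-\cos u\ge u^2/2-u^4/24$ and $\mathbb E(\zeta(N-N'))^4\le48|\zeta|^4$. Together with Step 1, these give

$$\mathbb E[1-\cos(\zeta(N-N'))]\ge\delta|\zeta|^2-2|\zeta|^4\ge\tfrac\delta2|\zeta|^2.\tag{12}$$

Consequently,

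$$\begin{aligned}\Gamma(\sigma-r)&\overset{(a)}\ge\tfrac12\mathbb E\|\psi(QN)-\psi(QN')\|^2\\&=\int\mathbb E[1-\cos(\eta Q(N-N'))]\,\rho(d\eta)\\&\overset{(b)}\ge c\,e^{-2br}v\ \overset{(c)}\ge\ c\,v^{5/4}.\end{aligned}\tag{13}$$

In (a) we use $D(p_1\|p_2)\ge\|\sqrt{p_1}-\sqrt{p_2}\|^2$, conditionally on $\tilde Y_-$, and the fact that the mean square distance to a fixed vector is at least the variance. Step (b) uses (11) and (12). Step (c) uses the choices of $r$ and $k$, and $v\le\Lambda$.

*Step 4: Comparison with $\Delta$.* The output $Y'$ sees the input through additive Gaussian noise of covariance $\Sigma_\sigma$. Conditional independence, data processing and (4) give

$$\Gamma(\sigma-L)\le\tfrac12\mathbb E|S_\sigma^{-1}S_{\sigma-L}N|^2\le\tfrac m2e^{-2aL}.$$

Take $L=\lceil K\log(2\Lambda/v)\rceil$, with $K$ so large that $L\ge r$ and this bound is at most half the last expression in (13).

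Apply Theorem 2.3 to the outputs $(\tilde Y_-,Y')$ and $\tilde Y_-$. The first is a degradation of $\tilde Y_{(-\infty,n)}$, so

$$c\,v^{5/4}\le\Gamma(\sigma-r)-\Gamma(\sigma-L)\le\int_{\sigma-L}^{\sigma}(g(s+n)-g(s))\,ds\le L\,\Delta([\sigma-L,\sigma+n]).$$

The last inequality holds because the integral equals $\sum_{j<n}\Delta([\sigma-L+j,\sigma+j))$. Since $L\le Kv^{-1/4}$ and $L\le K\log n$, (10) follows. ∎

### C. Location of the Informative Scales

Bound (10) cannot be integrated over all scales, so we show that few scales matter. Let $\mathcal P_n$ be the set of nonzero integer polynomials of degree less than $n$ with coefficients in $[-d,d]$. By (4), each $P\in\mathcal P_n$ has a unique scale $\sigma_P$ at which $|CP(A)S_{\sigma_P}|=1$.

**Lemma 3.3.** *For all large $n$, the set $\{\sigma_P:P\in\mathcal P_n\}$ is covered by $K$ intervals of length $Kn\log n$.*

**Proof.** See Appendix A. ∎

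These intervals may lie arbitrarily far from the origin, since we place no Diophantine condition on the poles.

**Lemma 3.4.** *For all large $n$, there are $K$ intervals of length $Kn\log n$ outside which the integral of $v_n$ is at most one.*

**Proof.** The likelihood of the block is

$$\prod_{t<n}W_{CA^tx+\Omega_t}(Y_t)=\sum_{P\in\mathcal P_n\cup\{0\}}c_P\,e^{2\pi iCP(A)x},\qquad |c_P|\le1.$$

It is bounded below by $e^{-Kn}$. For $\zeta=CP(A)S_\sigma$, (4) gives

$$|\mathbb E[Ne^{2\pi i\zeta N}]|=2\pi|\zeta|e^{-2\pi^2|\zeta|^2}\le2\pi\min\{|\zeta|,|\zeta|^{-1}\}\le2\pi e^{-a|\sigma-\sigma_P|}.$$

The corresponding expectation for $P=0$ vanishes. Bayes' formula and $|\mathcal P_n|\le(2d+1)^n$ now imply

$$v_n(\sigma)\le e^{Kn}\sum_{P\in\mathcal P_n}e^{-2a|\sigma-\sigma_P|}.$$

Enlarging each interval of Lemma 3.3 on both sides by a sufficiently large multiple of $n$ proves the claim. ∎

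The next lemma selects horizons at which all such intervals contribute little, wherever they lie.

**Lemma 3.5.** *Let $\mu$ be a finite measure on $\mathbb R$ and $K$ a positive integer. Let $M_i$ be the supremum of $\sum_E\mu(E)^{2/3}$ over all runs of $Ki$ consecutive dyadic intervals $E$ of length $2^i$. Then*

$$\liminf_{i\to\infty}M_i\le2\mu(\mathbb R)^{2/3}.$$

**Proof.** See Appendix B. ∎

### D. The Dithered Information Rate

**Theorem 3.6.** *Under (A1) and (A4), for a regular channel, either a nondegenerate Gaussian input is almost surely a function of $\tilde Y_{\mathbb Z}$, or $R=J$. In both cases, $R=\min\{\Lambda,J\}$.*

**Proof.** In the first case $v_{\mathbb Z}=\Lambda$, so the last assertion follows from (8). We prove the alternative by induction on $m$.

Suppose first that $\mathcal K=\{0\}$. Given $\varepsilon>0$, restrict $\Delta$ to a half-line $[s_0,\infty)$ of mass at most $\varepsilon$, and call the restriction $\mu$. For large $n=2^i$ and $\sigma\ge\sqrt n$, Lemma 3.2 gives

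$$v_n(\sigma)\le n^{-1}+K\mu([\sigma-n,\sigma+n])^{2/3}.$$

Integrate this bound over the intervals of Lemma 3.4, and use $v_n\le\Lambda$ on $[0,\sqrt n]$. Each interval $[\sigma-n,\sigma+n]$ lies in three consecutive dyadic intervals of length $n$. Hence (9) yields

$$J-\frac{F_n(0)}n\le o(1)+KM_i.$$

Lemma 3.5 gives $J-R\le2K\varepsilon^{2/3}$, with $K$ independent of $\varepsilon$. Thus $R=J$.

If $\mathcal K$ contains all row vectors, the input is determined. These two cases settle $m=1$.

In the remaining case, the common kernel $\mathcal V$ of $\mathcal K$ is a nonzero proper subspace. The shifted data $(\tilde Y_{t+1})_t$ are observations of the Gaussian input $AX$. So $\xi\in\mathcal K$ implies $\xi A\in\mathcal K$, and $\mathcal V$ is $A$-invariant. The plant restricted to $\mathcal V$ satisfies (A1), (A4) and our normalization.

Split a standard Gaussian input as $X=X'+X''$, with $X'\perp\mathcal V$ and $X''\in\mathcal V$. The data determine $X'$, and applying $\tau_{-X'}$ turns them into data for $X''$. By induction, either these determine $X''$, and hence $X$, or the restricted plant has rate $J$. In the latter case, $F_n(0)\ge I(X'';\tilde Y_{[0,n)}|X')$ gives $R\ge J$. ∎

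## IV. Filtering Limits with Time-Invariant Sensors

### A. General Measurement Channels

We return to system (1), which has no random offsets. The coarse position of the state will play their role.

**Theorem 4.1.** *Under (A1)–(A4),*

$$\lim_{n\to\infty}\frac1nI(X_0;Y_0^{n-1})=\min\{\Lambda,J\}.\tag{14}$$

**Proof.** By Proposition 2.1, only the lower bound is needed.

Suppose first that $W$ is regular. Fix $n$, and let $U_t=X_t+N$ with $N$ independent of everything else. Then

$$\begin{aligned}I(X_0;Y_t^{t+n-1}|Y_0^{t-1})&\overset{(a)}\ge I(X_t;Y_t^{t+n-1}|Y_0^{t-1},U_t)\\&\overset{(b)}\ge I(X_t;Y_t^{t+n-1}|U_t)-I(X_t;Y_0^{t-1}|U_t)\\&\overset{(c)}\ge I(X_t;Y_t^{t+n-1}|U_t)-K.\end{aligned}\tag{15}$$

Here (a) holds because $U_t$ is independent of the outputs given $X_t$, and (b) is the chain rule. For (c), compare each past output with the output generated by the phase $CA^{s-t}U_t$. By (6), the total divergence is at most $K\sum_{s<t}|CA^{s-t}|^2\le K$.

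Let $p_0$ be the density of $X_0$. The total variation distance between the laws of $(U_t,N)$ and $(X_t,N)$ is at most

$$\mathbb E\|p_0(\cdot-A^{-t}N)-p_0\|_1\to0.$$

Conditional entropies of a variable with a fixed finite alphabet are uniformly continuous in total variation. Therefore

$$I(X_t;Y_t^{t+n-1}|U_t)=\mathbb E\,\chi\big((CA^jX_t)_{j<n}\big)+o(1).$$

Here $\chi(\omega)$ is the information between $N$ and outputs generated by the phases $\omega_j-CA^jN$. The function $\chi$ is continuous on $\mathbb T^n$ and has mean $F_n(0)$.

For every nonzero integer polynomial $P$, we have $|CP(A)A^t|\to\infty$. By the Riemann–Lebesgue lemma, the argument of $\chi$ thus becomes uniform on $\mathbb T^n$. Summing (15) over consecutive blocks gives

$$\liminf_{l\to\infty}I_l/l\ge(F_n(0)-K)/n.$$

Letting $n\to\infty$ and applying Theorem 3.6 proves (14) for regular channels.

For general $W$, first quantize the output to a finite alphabet, discarding letters of probability zero. This cannot increase $I_n$, and it lowers $J$ by as little as we wish. Then replace each function $W_\theta(y)$ by a Fejér mean. This gives regular channels that converge to the quantized channel in $L^1(\mathbb T)$, so their values of $J$ converge too.

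By (2), the outputs of the quantized and regular channels can be coupled to differ with arbitrarily small probability, uniformly in $t$. By Fano's inequality, their values of $I_n/n$ are then arbitrarily close, uniformly in $n$. The lower bound passes to $W$. ∎

Since $h(X_n|Y_0^{n-1})=h(X_0)+n\Lambda-I_n$, the conditional entropy of the state grows at the exact rate $\max\{\Lambda-J,0\}$.

Every input distribution of a memoryless channel with a standard Borel input space is the image of a uniform phase. A periodic sensor can therefore make $J$ equal to the capacity, whenever the capacity is finite and attained.

### B. Gaussian Measurement Noise

Let $f\in L^2(\mathbb T;\mathbb R^p)$, let $\gamma>0$, and consider

$$Z_t=f(\Theta_t),\qquad Y_t=\sqrt\gamma\,Z_t+V_t,\tag{16}$$

with standard white Gaussian noise $V_t$. Let $J(\gamma)$ and $\mathrm{mmse}(\gamma)$ be the information and the MMSE of $f(\Theta)$ for one measurement of a uniform phase $\Theta$. As in [1], $\mathrm{pmmse}(Z_t)$, $\mathrm{cmmse}(Z_t)$ and $\mathrm{nmmse}(Z_t)$ denote the MMSEs given $Y_0^{t-1}$, $Y_0^t$ and $Y_0^{n-1}$. A bar denotes the limit of their averages over $t<n$.

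**Corollary 4.2.** *Assume (A1), (A2), (A4) and (16). If $J(\gamma)<\Lambda$, then*

$$\overline{\mathrm{nmmse}}=\overline{\mathrm{cmmse}}=\mathrm{mmse}(\gamma),\qquad\overline{\mathrm{pmmse}}=\mathbb E|f(\Theta)-\mathbb Ef(\Theta)|^2.$$

*If $J(\gamma)>\Lambda$, then $\overline{\mathrm{nmmse}}=0$.*

**Proof.** By [2], $I_n$ is concave in $\gamma$, with derivative $\frac12\sum_{t<n}\mathrm{nmmse}(Z_t)$, and $J'=\frac12\mathrm{mmse}$. Derivatives of converging concave functions converge wherever the limit is differentiable. Thus (14) gives both values of $\overline{\mathrm{nmmse}}$.

Now let $J(\gamma)<\Lambda$. The causal error is at least the smoothing error. It is at most the error of the single-measurement estimator, which tends to $\mathrm{mmse}(\gamma)$ by (2).

For prediction, (3), (14) and the chain rule give

$$\frac1n\sum_{t<n}\mathbb E\,D(P_{Y_t|Y_0^{t-1}}\|q)\to0.$$

The variables $|Y_t|^2$ are uniformly integrable, by (2). Truncation and Pinsker's inequality therefore show that $\mathbb E[Y_t|Y_0^{t-1}]$ tends to the mean of $q$ in time-averaged mean square. This conditional mean equals $\sqrt\gamma\,\mathbb E[Z_t|Y_0^{t-1}]$, which proves the claim. ∎

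Below the threshold, no filter improves on a memoryless one in time average. Above it, smoothing removes the noise.

**Theorem 4.3.** *Assume (A1) and (A2), and use the sensor $f(\theta)=\Phi^{-1}(\theta)$, $0<\theta<1$, in (16).*

*i) If all poles are transcendental, then for every $\gamma>0$,*

$$\bar I(Y;X_0)=\min\{\Lambda,\tfrac12\log(1+\gamma)\}.\tag{17}$$

*ii) If all poles are algebraic, then $\bar I(Y;X_0)<\frac12\log(1+\gamma)$ for every $\gamma>0$.*

*In particular, a first-order plant satisfies (17) for all $\gamma>0$ if and only if its pole is transcendental.*

**Proof.** Since $f(\Theta)$ is standard Gaussian, $J=\frac12\log(1+\gamma)$. Part i) follows from Theorem 4.1.

For ii), choose a nonzero integer polynomial $P(z)=\sum_{j=0}^rp_jz^j$ with $P(A)=0$. Then $\sum_jp_j\Theta_{t+j}=0$ in $\mathbb T$ for every $t$. We claim that

$$\inf_tD(P_{Y_t^{t+r}}\|q^{\otimes(r+1)})>0.$$

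Otherwise, some sequence of these output laws converges to the product law. Dividing characteristic functions by that of the noise shows that the corresponding blocks $Z_t^{t+r}$ converge in law to independent standard Gaussians. The phases $\Phi(Z_{t+j})$ then converge to independent uniform variables, which contradicts the linear relation.

Relative entropy from a product measure is superadditive over disjoint blocks. The claim and (3) therefore prove ii). The last assertion follows by taking $\gamma$ small. ∎

For example, let $r>0$ be rational and let $X_0$ be uniform on $[0,1]$. The signal

$$Z_t=\Phi^{-1}(e^{rt}X_0\bmod1)$$

has asymptotic power one. It carries $\min\{r,\frac12\log(1+\gamma)\}$ nats per measurement, simultaneously for all $\gamma$.

### C. Exact Reconstruction

Call $W$ *rotation-symmetric* if $\mathbb T$ acts measurably on its outputs, with $u$ mapping $W_\theta$ to $W_{\theta+u}$. An example is (16) with $f(\theta)=(\cos2\pi\theta,\sin2\pi\theta)$. Call the state *reconstructible* if $X_0$, and hence the whole trajectory, is almost surely a function of $Y_0^\infty$.

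**Theorem 4.4.**

*i) Assume (A1)–(A4), with $W$ rotation-symmetric. If $J>\Lambda$, the state is reconstructible. If $J<\Lambda$ and $X_0$ is Gaussian, it is not.*

*ii) Let $A=\beta>1$ and $C=1$, assume (A2), and use the sensor of Theorem 4.3. For all $\beta$ outside a set of Hausdorff dimension zero, the state is reconstructible whenever $\gamma>\beta^2-1$.*

**Proof.** i) Let $J>\Lambda$. The receiver can rotate each output by a uniform offset, which it records, and by a Fejér-distributed offset, which it forgets. It can then quantize the result. As in the proof of Theorem 4.1, this simulates a dithered regular channel whose value of $J$ still exceeds $\Lambda$.

Since $R\le\Lambda$, Theorem 3.6 shows that $\tilde Y_{\mathbb Z}$ determines a Gaussian input. By absolute continuity it also determines $X_0$. By (6), the laws of $\tilde Y_{(-\infty,0)}$ for the inputs $x$ and $0$ have the same null sets. The receiver can therefore replace the unavailable negative-time data by an independent sample for the input $0$. Thus $X_0$ is a function of $Y_0^\infty$ and independent randomness, and hence of $Y_0^\infty$ alone.

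Conversely, suppose that a Gaussian state is reconstructible. The undithered channels are covariant, so (5) and (7) apply to them. For these channels, $v_{[0,k)}(u)\to\Lambda$ for every $u$, by martingale convergence. Hence

$$nJ\ge F_{[0,n)}(0)\ge\int_{-n}^0v_{[0,n)}\ge\sum_{j=1}^n\int_0^1v_{[0,n-j)}(u)\,du=n\Lambda-o(n).$$

The third inequality keeps only the times $[j,n)$ at the scale $u-j$. Thus $J\ge\Lambda$.

ii) We use the Erdős–Kahane theorem, in the form given in [22, Section 2]. For every $\beta>1$ outside a set of Hausdorff dimension zero, there is $\varepsilon>0$ with the following property. For all large $n$ and all $w\in[1,\beta]$, at least $\varepsilon n$ of the numbers $w\beta,\dots,w\beta^n$ are at distance at least $\varepsilon$ from $\mathbb Z$. It follows that

$$\liminf_n\frac1n\sum_{t<n}\operatorname{dist}(w\beta^t,\mathbb Z)^2>0\qquad\text{for all }w\ne0.\tag{18}$$

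Add the algebraic numbers to the exceptional set. Let $X_0'$ be a conditionally independent copy of $X_0$ given $Y_0^\infty$. Since $\Phi$ is 1-Lipschitz, Corollary 4.2 gives

$$\frac1n\sum_{t<n}\mathbb E\operatorname{dist}(\beta^t(X_0-X_0'),\mathbb Z)^2\le\frac2n\sum_{t<n}\mathrm{nmmse}(Z_t)\to0.$$

By Fatou's lemma and (18), $X_0'=X_0$ almost surely. ∎

**Remark 4.5.** For an integer pole $\beta$ and $C=1$, the states $x$ and $x+\beta^{-j}$ produce the same phases from time $j$ on. In Gaussian noise, reconstruction then fails at every signal-to-noise ratio. This is the type of obstruction found in [10], [11].

## V. Conclusion and Discussion

Under (A1)–(A4), the total information rate of a linear plant with a periodic sensor equals the smaller of its two natural upper bounds. In Gaussian noise, the smoothing error vanishes once $J$ exceeds the Bode sum. One explicit sensor places this threshold at the Shannon limit.

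The proofs give no convergence rate, finite-horizon error probability or efficient filter. We have not determined the exact rate when some poles are algebraic, or treated several linear outputs or process noise. It also remains open whether Theorem 4.4 ii) holds for every transcendental pole.

## References

[1] N. Wan, D. Li, N. Hovakimyan, and P. G. Voulgaris, "An information-theoretic analysis of discrete-time control and filtering limitations by the I-MMSE relationships," arXiv:2304.09274, 2023.

[2] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[4] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] M. Li, F. Liu, Y. Xiong, J. Xu, and T. Liu, "Sensing-limited control of noiseless linear systems under nonlinear observations," arXiv:2601.12782, 2026.

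[6] B. Chen and G. W. Wornell, "Analog error-correcting codes based on chaotic dynamical systems," *IEEE Trans. Commun.*, vol. 46, 1998.

[7] V. A. Vaishampayan and S. I. R. Costa, "Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[8] I. Hen and N. Merhav, "On the threshold effect in the estimation of chaotic sequences," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] N. Merhav, "Trade-offs between weak-noise performance and probability of anomaly in parameter estimation from noisy chaotic signals," arXiv:2308.00506, 2023.

[10] S. P. Lalley, "Beneath the noise, chaos," *Ann. Statist.*, vol. 27, 1999.

[11] S. P. Lalley and A. B. Nobel, "Denoising deterministic time series," arXiv:nlin/0604052, 2006.

[12] C. Moore and L. J. Schulman, "Tree codes and a conjecture on exponential sums," in *Proc. ITCS*, 2014.

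[13] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[15] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[16] E. Breuillard and P. P. Varjú, "On the dimension of Bernoulli convolutions," *Ann. Probab.*, vol. 47, 2019.

[17] P. P. Varjú, "On the dimension of Bernoulli convolutions for all transcendental parameters," *Ann. of Math.*, vol. 189, 2019.

[18] A. Rapaport and H. Ren, "Dimension of Bernoulli convolutions in $\mathbb R^d$," preprint, 2024.

[19] S. Kittle and C. Kogler, "On absolute continuity of inhomogeneous and contracting on average self-similar measures," preprint, 2024.

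[20] OpenAI, "The entropy-rate dimension formula for self-similar measures on the line," preprint, github.com/openai/math, 2026.

[21] K. Mahler, "An inequality for the discriminant of a polynomial," *Michigan Math. J.*, vol. 11, 1964.

[22] P. Shmerkin, "On the exceptional set for absolute continuity of Bernoulli convolutions," *Geom. Funct. Anal.*, vol. 24, 2014.

## Appendix A: Proof of Lemma 3.3

We need two facts about the roots of polynomials in $\mathcal P_n$. All these roots have modulus at most $d+1$.

First, fix $\alpha>1$ smaller than the modulus of every eigenvalue of $A$. For $P\in\mathcal P_n$, the reversed polynomial $z^{\deg P}P(1/z)$ has modulus at least one at the origin. On the circle $|z|=\alpha^{-1/2}$, its modulus is at most $d/(1-\alpha^{-1/2})$. By Jensen's formula, $P$ has at most $K$ roots of modulus at least $\alpha$, counted with multiplicity.

Second, Mahler [21] proved that distinct roots of a squarefree integer polynomial of degree $k\ge2$ and Mahler measure $M$ are at least $\sqrt3\,k^{-(k+2)/2}M^{1-k}$ apart. For $P,Q\in\mathcal P_n$, the squarefree part of $PQ$ has degree less than $2n$. Its Mahler measure is at most $nd^2$, by Landau's inequality. Hence any two distinct roots of members of $\mathcal P_n$ are at least $\varepsilon_n=n^{-Kn}$ apart.

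For each eigenvalue $\lambda$ of $A$, the open disc of radius $\varepsilon_n/2$ about $\lambda$ thus contains at most one such root. Call it $z_\lambda$ if it exists. Classify the members of $\mathcal P_n$ by their multiplicities at the points $z_\lambda$. By the first fact, the number of classes is bounded for large $n$.

Let $P$ and $Q$ belong to the same class. After cancellation, $Q/P$ has no zero or pole in any of these discs. On the circle $|z-\lambda|=\varepsilon_n/4$, each linear factor of $P$ or $Q$ other than $z-z_\lambda$ has modulus between $\varepsilon_n/4$ and $K$. All but at most $K$ of these factors have modulus at least $c$. The leading coefficients have moduli in $[1,d]$. Therefore $|Q/P|\le n^{Kn}$ on the circle.

Cauchy's estimates give a bound of the same form for $Q/P$ and its first $m$ derivatives at $\lambda$. By the Jordan form of $A$, the matrix $T=P(A)^{-1}Q(A)$ satisfies $\|T\|\le n^{Kn}$. Since $T$ commutes with $A$, we have $\|S_\sigma^{-1}TS_\sigma\|\le K\|T\|$ for every $\sigma$. Thus

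$$|CQ(A)S_\sigma|\le n^{Kn}|CP(A)S_\sigma|.$$

The same holds with $P$ and $Q$ exchanged. Taking $\sigma=\sigma_P$ and using (4) gives $|\sigma_P-\sigma_Q|\le Kn\log n$. Each class therefore lies in one interval of the required length. ∎

## Appendix B: Proof of Lemma 3.5

Fix a large integer $k$, and put

$$l=\lceil\log_2(2Kk)\rceil,\qquad \omega(u)=\min\{u^{2/3},k^{2/3}u\}.$$

The function $\omega$ is concave and vanishes at zero, so it is subadditive. It also satisfies $u^{2/3}\le\omega(u)+k^{-4/3}$.

Let $\Psi_i=\sum_E\omega(\mu(E))$, summed over all dyadic intervals of length $2^i$. By subadditivity, $\Psi_i$ is nonincreasing in $i$. Also $0\le\Psi_i\le k^{2/3}\mu(\mathbb R)$. Telescoping in steps of $l$ gives an $i\in[k,2k]$ with

$$\Psi_i-\Psi_{i+l}\le l\,k^{-1/3}\mu(\mathbb R).$$

Any run of $Ki\le2^l$ consecutive intervals of length $2^i$ lies in two dyadic intervals $E',E''$ of length $2^{i+l}$. Every interval of that length contributes a nonnegative amount to $\Psi_i-\Psi_{i+l}$. Summing over the run, we thus have

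$$\sum_E\omega(\mu(E))\le\omega(\mu(E'))+\omega(\mu(E''))+\Psi_i-\Psi_{i+l}.$$

It follows that

$$M_i\le2\mu(\mathbb R)^{2/3}+l\,k^{-1/3}\mu(\mathbb R)+2Kk^{-1/3}.$$

Letting $k\to\infty$ proves the lemma. ∎
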